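# When Is a Second Split Necessary? A Sharp Limit on First-Split Learning Curves in Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for finding mislabeled examples read them off the learning curves of one training run. Maini et al. (2022) observed that several such metrics confuse mislabeled examples with rare ones, and proposed *second-split forgetting time* (SSFT) as a remedy. However, their analysis leaves open whether a better function of the same curves would do as well.

In this paper, we study this question for linear classifiers trained from zero by full-batch gradient methods on the exponential loss. The data are $n$ samples from a Gaussian mixture in dimension $d\gg n^3$, with signal $\|\mu\|^2\ll d/n$ and example-dependent noise variances. We show that (i) if $\|\mu\|^2\ll(d/n)^{3/4}$, then for some law of the variances, *every* function of the exact learning curves over any fixed number of epochs has AUC tending to $1/2$; (ii) for small-step gradient descent, this extends to unlimited epochs after the margins are perturbed by $o(\sqrt{n/d})$; and (iii) the exponent $3/4$ is sharp, since above it two epochs give AUC tending to $1$ whenever the majority group's variance law is log-concave. In the same model, SSFT succeeds once $\|\mu\|^2\gg(d/n)^{1/2}$.

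## 1 Introduction

Per-example learning curves are a standard tool for auditing a training set. They have been summarized by (i) counts of correct predictions or of forgetting events; (ii) averages of the margin, confidence or loss; and (iii) detectors that take whole curves as input. Maini et al. (2022) found that the summaries they tested give similar scores to examples that are hard for different reasons. They proposed to continue training on a second split of the data and record when each original example is forgotten. For overparameterized linear models, they argued that mislabeled examples are forgotten before rare ones.

Their evidence against first-split metrics is experimental and concerns a few particular summaries. Later experiments rank a first-split metric, cumulative loss, above SSFT on CIFAR (Chakrabartty et al., 2026). It is therefore unclear whether the second split supplies information that the first-split curves lack.

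In this paper, we determine how far the claimed advantage extends in a linear model. We use the Gaussian mixture behind their theory and let the noise variance of each example lie in $[1,2]$. Write $M=\|\mu\|^2$, and assume $d\gg n^3$ and $M\ll d/n$. Table 1 gives the results.

| Metric | Limiting AUC for finding mislabeled examples |
|---|---|
| Any monotone function of an example's own curve | $1/2$ for all $M\ll d/n$ |
| Best function of all first-split curves | $1/2$ if $M\ll(d/n)^{3/4}$, and $1$ if $M\gg(d/n)^{3/4}$ |
| SSFT, or the margin change in one second-split epoch | $1$ if $M\gg(d/n)^{1/2}$ |

*Table 1: Worst case over the variance laws of Section 3.2, for small-step full-batch gradient descent from zero. The middle row holds for exact curves over any fixed number $T\ge2$ of epochs. It also holds for unlimited epochs if each recorded margin may be off by $\sqrt{n/d}$.*

The middle row is our main result. **First**, the lower bound allows the metric to see the curves of all examples, to know the data distribution, and to use unlimited computation. **Second**, the hard distribution is close to the original model: all but a vanishing fraction of examples have variance $1+o(1)$. **Last**, an explicit two-epoch metric matches the bound.

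For comparison, take $n=d^{o(1)}$ and $\|\mu\|=d^\beta$. Maini et al. discuss the range $1/4<\beta\le1/2$. In the sense of Table 1, their claim strengthens to an impossibility theorem for $1/4<\beta<3/8$, and that strengthening is false for $3/8<\beta<1/2$.

## 2 Related Work

**Example Hardness.** Metrics built from learning curves include forgetting events (Toneva et al., 2019), area under the margin (Pleiss et al., 2020), confidence and variability (Swayamdipta et al., 2020), cumulative accuracy (Jiang et al., 2021), and cumulative loss (Ravikumar et al., 2025). Other methods cluster the curves (Yue and Jha, 2022) or train a detector on them (Jia et al., 2023). Our lower bound covers all of these in our model.

**Label Noise.** Liu et al. (2020) prove that linear models fit clean labels first on a Gaussian mixture, and Yue and Jha (2022) analyze the resulting loss gap. These are guarantees for particular first-split signals. The closest work is Maini et al. (2022), whose theorems concern only forgetting. We know of no earlier signal threshold for arbitrary functions of the learning curves.

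**Gaussian Mixtures.** The scale $\|\mu\|^2\asymp\sqrt{d/n}$ is the known threshold for accurate max-margin classification in high dimension (Cao et al., 2021), so its appearance for SSFT is expected. Our SSFT guarantee is a supporting result and adapts the bounded loss ratio argument of Chatterji and Long (2021). Spectral methods handle unequal variances by removing the diagonal of a Gram matrix (Zhang et al., 2022; see also Ndaoud, 2022). Our two-epoch metric cancels this diagonal without observing it.

**Query Lower Bounds.** We treat an epoch as one matrix-vector query. Gaussian conditioning and truncation for such queries come from Simchowitz et al. (2018); Celentano et al. (2020) prove related bounds for general first-order methods. These works allow freely designed queries, and in our model one query supported on half the data already acts as a second split. Our bound instead depends on the particular queries that training makes.

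## 3 Method

We have two independent splits $\mathcal S_A,\mathcal S_B$ of $n$ examples each. For an example $(x_i,y_i)$ with $y_i\in\{\pm1\}$, write $z_i=y_ix_i$.

**Procedure.** We train a linear classifier on $\mathcal S_A$ with the exponential loss, starting from $w(0)=0$. The *learning curve* of example $i$ is its margin $m_i(t)=\langle w(t),z_i\rangle$. Its weight in the gradient is $u_i(t)=e^{-m_i(t)}$.

**Definition 1 (Recipe).** A recipe is a family of real constants $(c_{t,k})_{0\le k\le t}$, independent of $n$, with $c_{t,t}>0$. It produces

$$w(t+1)=\frac1d\sum_{k\le t}c_{t,k}\sum_{j}u_j(k)z_j .$$

This includes learning-rate schedules, momentum and weight decay. *Plain gradient descent* is the recipe $c_{t,k}=\eta$ for a fixed $\eta\in(0,1/5]$.

**Definition 2 (First-Split Metric).** A first-split metric is any measurable map $f$ from the array of all learning curves to scores $(f_1,\dots,f_n)$. It may depend on the data distribution and the recipe. It is a *$T$-epoch metric* if it uses only epochs $t\le T$.

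**Definition 3 (SSFT; Maini et al., 2022).** After $T$ epochs on $\mathcal S_A$, continue training on $\mathcal S_B$. The SSFT of an example in $\mathcal S_A$ is the first second-split epoch from which it stays misclassified, or $\infty$ if there is none.

### 3.1 Baseline Methods

A metric is *monotone* if $f_i=F(m_i(\cdot))$, where $F$ is nondecreasing or nonincreasing for the pointwise order on curves. Learning time, area under the margin, and cumulative accuracy, confidence and loss are all monotone.

### 3.2 Example Characterization

Each example independently receives a type $s_i$: **typical** ($s_i=1$), **mislabeled** ($s_i=-1$) or **rare** ($s_i=0$). These have probabilities $\pi_+,\pi_-,\pi_0$. Let $\mu,\mu_1,\dots,\mu_{2n}\in\mathbb R^d$ be orthogonal, each of squared norm $M$. Then

$$z_i=v_i+\sqrt{\kappa_i}\,\xi_i,\qquad \xi_i\sim\mathcal N(0,I_d),\qquad v_i=\begin{cases}s_i\mu,&s_i\ne0,\\ \mu_i,&s_i=0.\end{cases}$$

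The label $y_i$ is uniform and independent of $z_i$. The variance $\kappa_i$ has law $\nu$ if $s_i\neq0$ and law $\nu_0$ otherwise. All remaining draws are independent. Thus the non-rare examples form a two-class mixture whose labels are flipped independently of the input.

A *profile* is a pair $(\nu,\nu_0)$ of laws on $[1,2]$ with $\nu$ log-concave. Point masses are allowed, and the profile may depend on $n$.

For distinct types $a,b$, take a uniform ordered pair $(I,J)$ of distinct first-split indices and condition on $s_I=a$, $s_J=b$. Set

$$\mathrm{AUC}_{a,b}(f)=\mathbb P(f_I>f_J)+\tfrac12\mathbb P(f_I=f_J).$$

## 4 A Distribution That Hides Mislabeled Examples

Two scales govern the problem:

$$\rho=\frac{nM}{d},\qquad \omega=\sqrt{\frac nd}.$$

In one epoch, the shared signal moves a margin by order $\rho$, and noise from other examples moves it by order $\omega$. The threshold $M\asymp(d/n)^{1/2}$ is $\rho\asymp\omega$. The threshold $M\asymp(d/n)^{3/4}$ is $\rho^2\asymp\omega$.

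**Construction.** For small $\delta$ and $\varepsilon$, take

$$\nu=\mathrm{Unif}[1,1+\delta],\qquad \nu_0=(1-\varepsilon)\nu+\varepsilon\,\mathrm{Unif}[1,2].\tag{1}$$

We call rare examples drawn from the second component *outliers*.

**Intuition.** An example's margin grows through its own gradient, at a rate set by $\kappa_i$, and through the shared signal. A wrong label can therefore be offset by raising $\kappa_i$ by order $\rho$. If $\delta\gg\rho$, that change is statistically invisible.

The offset is exact in the first epoch. Later it leaves an error of order $\rho\delta$, because the weights of non-outliers differ by order $\delta$. The outliers have varied curves, so they add noise to every temporal pattern that a metric could examine. This noise hides the error if $\rho\delta\ll\omega$. Both requirements on $\delta$ can be met exactly when $\rho^2\ll\omega$.

**Limitations.** Some variation in $\kappa_i$ is necessary: with equal variances, the first-epoch margin already works when $\rho\gg\omega$. A method that also observes $\|x_i\|$, for instance through parameter-gradient norms (Paul et al., 2021), lies outside Definition 2. We do not treat random initialization, minibatches or deep networks. Our dimension assumption is stronger than the condition $d\gtrsim n^2\log n$ of Maini et al.

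## 5 Theoretical Results

All limits are as $n\to\infty$, and $x\ll y$ means $x/y\to0$. Throughout, we assume:

**(A.1)** The probabilities $\pi_+,\pi_-,\pi_0$ are fixed and positive, with $\pi_+>1/2$.

**(A.2)** The dimension satisfies $d\gg n^3$.

**(A.3)** The signal satisfies $M\ll d/n$.

Appendix A contains the formal statements and full proofs.

### 5.1 First-split Learning

**Theorem 1 (Exact Curves, informal).** *If $M\ll(d/n)^{3/4}$, there is a profile under which, for every recipe and fixed $T$, every $T$-epoch metric has AUC tending to $1/2$ between any two types.*

*Proof Sketch.* Exchange the types of two examples, and adjust their variances to preserve all row sums of the Gram matrix. Training queries this matrix with vectors that are nearly constant outside the outliers, so the answers barely change. The outliers keep these queries well conditioned. Gaussian conditioning then bounds the total variation between the two arrays of curves.

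**Theorem 2 (Unlimited Epochs, informal).** *If $M\ll(d/n)^{3/4}$, there is a profile under which the entire curves of plain gradient descent can be perturbed by $o(\omega)$ so that every metric has AUC tending to $1/2$.*

*Proof Sketch.* Without outliers, a contraction argument shows that the first epoch determines every later margin up to $o(\omega)$. The first epoch is uninformative.

**Theorem 3 (Sharpness, informal).** *If $M\gg(d/n)^{3/4}$, then for every recipe there is an explicit two-epoch metric that recovers an example's type with probability tending to $1$ under every profile. It tolerates errors of size $O(\omega)$ in the margins.*

*Proof Sketch.* Two epochs give two equations in the unknowns $\kappa_i$ and $s_i$. Eliminating $\kappa_i$ leaves a signal of order at least $\rho^2$ and noise of order $\omega$.

Monotone metrics do not reach this threshold.

**Proposition 1 (Monotone Metrics).** *Let $\nu=\nu_0=\mathrm{Unif}[1,2]$. Under plain gradient descent with any number of epochs, every monotone metric has AUC tending to $1/2$ between any two types.*

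### 5.2 Second-split Forgetting

**Theorem 4 (Forgetting, informal).** *If $M\gg(d/n)^{1/2}$, then under plain gradient descent, any fixed $T\ge1$ and any profile, SSFT separates mislabeled examples from rare and typical ones with AUC tending to $1$. So does the margin change in the first epoch on $\mathcal S_B$.*

*Proof Sketch.* A first-split example contributes no gradient during the second split. Its margin therefore moves only through the shared signal and the noise from other examples.

The one-epoch statement shows that the advantage does not come from longer training. It also does not come from extra data, since Theorem 1 holds for training on $\mathcal S_A\cup\mathcal S_B$.

## 6 Conclusion

In the linear model studied here, a second split reveals information that no function of a fixed number of first-split epochs can recover. This happens for $(d/n)^{1/2}\ll\|\mu\|^2\ll(d/n)^{3/4}$, and the upper exponent cannot be improved. The obstruction is that a learning curve mixes what an example teaches the model about itself with what other examples teach. We leave open the threshold for exact curves over polynomially many epochs, and the effect of minibatch sampling.

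---

# Supplementary Material

## A Theoretical Results

### A.1 Preliminaries

Let $A_{ij}=\langle z_i,z_j\rangle/d$ and $K=\operatorname{diag}(\kappa_i)$. The curves satisfy

$$m(0)=0,\qquad m(t+1)=\sum_{k\le t}c_{t,k}\,Au(k).\tag{2}$$

This recursion makes sense for any matrix. For the $1\times1$ matrix $(\kappa)$, call its solution $m^\circ(t;\kappa)$, and put $\phi_t(\kappa)=e^{-m^\circ(t;\kappa)}$. Write $\hat\kappa=A\mathbf 1$, so that $m(1)=c_{0,0}\hat\kappa$.

For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. A *GOE matrix* is symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. "With high probability" (w.h.p.) means with probability $1-o(1)$. Constants $c,C>0$ may depend on the recipe, $T$ and the type probabilities. Put

$$\bar M=M+\sqrt d,\qquad \bar\rho=\frac{n\bar M}{d}=\rho+\frac n{\sqrt d}\to0 .$$

**Parameters of the hard profile.** When $\rho^2\ll\omega$, set

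$$\delta=(\bar\rho\sqrt\omega)^{1/2},\qquad \zeta=\frac{\bar\rho\delta}{\omega}+\sqrt{\bar\rho\log n},\qquad \varepsilon_*=\zeta+n^{-1/2}.$$

Assumption (A.2) gives $n/\sqrt d\ll\sqrt\omega\ll n^{-1/2}$. Hence

$$\bar\rho\ll\delta\ll\sqrt\omega\ll n^{-1/2},\qquad \zeta\to0,\qquad \zeta^2/\varepsilon_*\to0,\qquad n\varepsilon_*\to\infty.\tag{3}$$

**Reduction to total variation.** Let $P_{ab}$ be the law of the observed array given $(s_1,s_2)=(a,b)$. For a metric $f$, put $\psi=\mathbb 1[f_1>f_2]+\frac12\mathbb 1[f_1=f_2]$. The two orderings of the pair $\{1,2\}$ contribute to the AUC the average

$$\tfrac12\big(\mathbb E_{ab}\psi+\mathbb E_{ba}(1-\psi)\big).$$

By exchangeability, the total variation distance is the same for every pair of indices. Thus

$$\big|\mathrm{AUC}_{a,b}(f)-\tfrac12\big|\le\tfrac12\,\mathrm{TV}(P_{ab},P_{ba}).\tag{4}$$

### A.2 Exchanging Two Examples

Assume $\rho^2\ll\omega$, and use the profile (1) with $\varepsilon\in\{0,\varepsilon_*\}$. Fix $(s_1,s_2)=(a,b)$ and draw $\kappa_1,\kappa_2$ independently from $\nu$. Draw the types and variances of the other examples as usual. Let $O\subseteq\{3,\dots,n\}$ be the set of outliers.

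Put $\sigma_1=\sigma_2=1$ and $\sigma_j=\sqrt{\kappa_j}$ for $j\ge3$, and let $\Sigma=\operatorname{diag}(\sigma_j)$. Choose an $n$-dimensional subspace containing $v_1,\dots,v_n$. Let $g_1,\dots,g_n$ be independent standard Gaussians in it, and let $X$ be an independent GOE matrix. Define

$$\Gamma_{ij}=\frac{\langle v_i+\sigma_ig_i,\;v_j+\sigma_jg_j\rangle}{d},\qquad \tilde A=\Gamma+K+\frac{\Sigma X\Sigma}{\sqrt d}.$$

Let $\Gamma'$ be $\Gamma$ with indices $1$ and $2$ exchanged. Set

$$\Delta=(\Gamma\mathbf 1)_1-(\Gamma\mathbf 1)_2,\qquad K'=K+\Delta(e_1e_1^\top-e_2e_2^\top),$$

$$\tilde A'=\Gamma'+K'+\frac{\Sigma X\Sigma}{\sqrt d},\qquad B=\tilde A-\tilde A'.$$

The matrix $B$ does not depend on $X$.

**Lemma 1 (Exchange).**

1. *The law of $\tilde A$ is within $o(1)$ in total variation of the law of $A$ given $(s_1,s_2)=(a,b)$. The same holds for $\tilde A'$ and $(b,a)$.*
2. *$B\mathbf 1=0$.*
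3. *W.h.p.,*

$$\|\tilde A-K\|_\infty\le C\bar\rho,\qquad \sum_{i,j}|B_{ij}|\le C\bar\rho,\qquad \sum_i\sum_{j\in O}|B_{ij}|\le C\omega\sqrt{\bar\rho\log n}.$$

*Proof.* **Part 2.** The vector $\Gamma'\mathbf 1$ is $\Gamma\mathbf 1$ with its first two entries exchanged. So $(\Gamma-\Gamma')\mathbf 1=\Delta(e_1-e_2)=(K'-K)\mathbf 1$.

**Part 3.** W.h.p., all $\|g_j\|^2\le2n$, and all absolute row sums of $X$ are at most $2n$. Since $n\le\bar M$, we get $|\Gamma_{ij}|\le C\bar M/d$. This gives the first bound and $|\Delta|\le C\bar\rho$. The second bound follows because $B$ vanishes outside its first two rows and columns.

For $i\le2$ and $j\in O$ we have $\langle v_i,v_j\rangle=0$. Gaussian tail bounds on the other three terms give $|\Gamma_{ij}|\le C\sqrt{\bar M\log n}/d$ for all such pairs, w.h.p. The third bound follows from $n\sqrt{\bar M}/d=\omega\sqrt{\bar\rho}$.

**Part 1.** At a cost of $2\varepsilon$ in total variation, we may assume that examples $1$ and $2$ are not outliers. Condition on all types and variances. Splitting each $\xi_j$ along the chosen subspace gives

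$$A=\Gamma^K+K^{1/2}WK^{1/2}/d .$$

Here $\Gamma^K$ is defined like $\Gamma$ with $\sqrt{\kappa_j}$ in place of $\sigma_j$, and $W$ is an independent Wishart matrix with $d-n$ degrees of freedom.

By Lemma 2, we may replace $W$ with $(d-n)I+\sqrt{d-n}\,X$. We may then replace this with $dI+\sqrt d\,X$, since the Kullback–Leibler (KL) divergence between the two Gaussian laws is $O(n^3/d)$. This gives $\Gamma^K+K+K^{1/2}XK^{1/2}/\sqrt d$.

Now replace $\sqrt{\kappa_1},\sqrt{\kappa_2}$ by $1$ in the first and third terms. This multiplies the variances of $O(n)$ independent Gaussians by $1+O(\delta)$. Its KL cost is $O(n\delta^2)=o(1)$, and the result is $\tilde A$.

Under $(b,a)$, the Gram matrix of the $v_j$ has indices $1,2$ exchanged. Since $\sigma_1=\sigma_2$, the same steps lead to the law of $\Gamma'+K+\Sigma X\Sigma/\sqrt d$. The pair $(\kappa_1,\kappa_2)$ is uniform on a square of side $\delta$, independently of all other variables in the construction. Shifting it by $(\Delta,-\Delta)$ costs at most $\mathbb E\min\{1,2|\Delta|/\delta\}$, which is $o(1)$ by Part 3 and (3). The result is $\tilde A'$. ∎

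### A.3 Learning Stage: Lower Bounds

**Theorem 5 (Exact Curves).** *Assume (A.1)–(A.3) and $M\ll(d/n)^{3/4}$. Use the profile (1) with $\varepsilon=\varepsilon_*$. For every recipe, every fixed $T$, and all distinct types $a,b$,*

$$\sup_{T\text{-epoch metrics }f}\big|\mathrm{AUC}_{a,b}(f)-\tfrac12\big|\to0 .$$

*The same holds if training uses all $2n$ examples.*

*Proof.* By (4) and Lemma 1, it suffices to compare the curves generated by $\tilde A$ and $\tilde A'$. Run (2) with $\tilde A$, and collect the queries in the $n\times T$ matrix $U=[u(0),\dots,u(T-1)]$.

**Size of the queries.** By induction on $t\le T$, the map $A\mapsto u(t)$ is bounded and Lipschitz on $\{\|A\|_\infty\le3\}$, in the sup norms and with constants independent of $n$. Comparing $\tilde A$ with $K$ gives, w.h.p.,

$$|u_j(t)-\phi_t(\kappa_j)|\le C\bar\rho\qquad(j\le n,\ t<T).\tag{5}$$

So $|u_j(t)-\phi_t(1)|$ is at most $C\delta$ for $j\notin O$, and at most $C$ for $j\in O$. Because $B\mathbf 1=0$,

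$$\|Bu(t)\|_2\le\big\|B\big(u(t)-\phi_t(1)\mathbf 1\big)\big\|_1\le C\big(\bar\rho\delta+\omega\sqrt{\bar\rho\log n}\big)=C\omega\zeta.\tag{6}$$

**Conditioning of the queries.** We claim that $\phi_0,\dots,\phi_{T-1}$ are linearly independent on $[1,2]$. They are entire functions, with $\phi_0=1$ and

$$\phi_{t+1}(\kappa)=\exp\Big(-\kappa\sum_{k\le t}c_{t,k}\phi_k(\kappa)\Big).$$

Let $\kappa\to-\infty$, and suppose $\phi_k=o(\phi_t)$ for all $k<t$. Then $\phi_{t+1}=\exp\big((c_{t,t}+o(1))|\kappa|\phi_t\big)$, so $\phi_t=o(\phi_{t+1})$. By induction the functions have strictly increasing orders of growth. They are therefore independent on $\mathbb R$, and by analyticity on $[1,2]$.

It follows that $H=\int_1^2\phi\phi^\top d\kappa$ is positive definite, where $\phi=(\phi_0,\dots,\phi_{T-1})^\top$. W.h.p. $|O|\ge cn\varepsilon_*\to\infty$, and the outliers' variances are independent and uniform on $[1,2]$. By (5) and the law of large numbers, the average outer product of the rows of $U$ indexed by $O$ tends to $H$ in probability. Hence, w.h.p., the smallest singular value satisfies

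$$s_{\min}(U)\ge c\sqrt{n\varepsilon_*}.\tag{7}$$

**Combining both bounds.** Condition on everything except $X$. The matrices $\sqrt d\,\Sigma^{-1}\tilde A\Sigma^{-1}$ and $\sqrt d\,\Sigma^{-1}\tilde A'\Sigma^{-1}$ have the form $S+X$ and $S'+X$. Here $S,S'$ are deterministic and $S-S'=\sqrt d\,\Sigma^{-1}B\Sigma^{-1}$.

In both cases the curves are produced by the same adaptive algorithm, whose queries are $\Sigma u(t)$. The projection onto their span is $\Pi=\Sigma U(\Sigma U)^+$. Using $\Sigma\succeq I$, (6) and (7), we have w.h.p.

$$\|(S-S')\Pi\|_F\le\frac{\sqrt d\,\|BU\|_F}{s_{\min}(U)}\le\frac{C\sqrt d\,\omega\zeta}{\sqrt{n\varepsilon_*}}=\frac{C\zeta}{\sqrt{\varepsilon_*}}\to0 .$$

Apply Lemma 5 and average over the conditioning. The two laws of the curves are within $o(1)$ in total variation. With $2n$ examples, only the constants change. ∎

*Remark.* The proof uses only two facts about the means: $\|v_j\|^2\le M$, and each rare mean is orthogonal to all others. It therefore also applies to the orthogonal class means and low-signal "complex" groups of Maini et al.

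**Theorem 6 (Unlimited Epochs).** *Assume (A.1)–(A.3) and $M\ll(d/n)^{3/4}$. Use plain gradient descent and the profile (1) with $\varepsilon=0$. Let $\tilde m_i(t)=m^\circ(t;\hat\kappa_i)$. Then, w.h.p.,*

$$\sup_{i\le n,\ t\ge0}|m_i(t)-\tilde m_i(t)|\le C\bar\rho\delta=o(\omega).$$

*Moreover, for distinct types $a,b$, $\mathrm{AUC}_{a,b}\to1/2$ uniformly over all metrics applied to $\tilde m$.*

*Proof.* By Lemma 3, w.h.p. $|\hat\kappa_j-1|\le C\delta$ for all $j$. On the same event, $E=A-\operatorname{diag}(\hat\kappa)$ satisfies $\|E\|_\infty\le C\bar\rho$. By definition, $E\mathbf 1=0$.

Let $L_t=1+\eta t$. Lemma 4, applied to the matrices $(\hat\kappa_j)$ and $(1)$, gives $|\tilde m_j(t)-m^\circ(t;1)|\le C\delta$ for all $t$. It also bounds the weights $\tilde u_j(t)=e^{-\tilde m_j(t)}$ by $2/L_t$. So $L_t|\tilde u_j(t)-\phi_t(1)|\le C\delta$, and

$$L_t\|E\tilde u(t)\|_\infty=L_t\big\|E\big(\tilde u(t)-\phi_t(1)\mathbf 1\big)\big\|_\infty\le C\bar\rho\delta .$$

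Lemma 4(b), applied to $\operatorname{diag}(\hat\kappa)$ and $A$, gives the displayed bound.

The array $\tilde m$ is a function of $A\mathbf 1$. Since $\tilde A\mathbf 1=\tilde A'\mathbf 1$, Lemma 1 and (4) give the AUC claim. ∎

*Proof of Proposition 1.* By Lemmas 3 and 4(a), w.h.p.

$$m_i(t+1)=m_i(t)+\eta\theta_i(t)e^{-m_i(t)},\qquad |\theta_i(t)-\kappa_i|\le C\bar\rho,$$

for all $i,t$. The map $x\mapsto x+\eta\theta e^{-x}$ is increasing in $x\ge0$ and in $\theta\in[1/2,5/2]$. By induction,

$$m^\circ(t;\kappa_i-C\bar\rho)\le m_i(t)\le m^\circ(t;\kappa_i+C\bar\rho).$$

We may assume $F$ is nondecreasing. Up to $o(1)$, the AUC is then at most that obtained by scoring example $I$ with $F(m^\circ(\cdot;\kappa_I+C\bar\rho))$ and example $J$ with $F(m^\circ(\cdot;\kappa_J-C\bar\rho))$. Removing these shifts costs $O(\bar\rho)$ in total variation and leaves two independent, identically distributed scores. Thus $\mathrm{AUC}_{a,b}\le1/2+o(1)$. Exchanging $a$ and $b$ gives the reverse bound. ∎

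### A.4 Learning Stage: A Matching Metric

Write $u=u(1)$. By (2), the first two epochs determine $\hat\kappa$, $u$ and $Au$. Define

$$D_i=u_i\hat\kappa_i-(Au)_i,\qquad \hat r=(\pi_+-\pi_-)\rho,\qquad \hat u=\operatorname{median}_j\big(u_j-D_j/\hat r\big),$$

$$\hat s_i=\operatorname{sign}\big(D_i(u_i-\hat u)\big)\,\mathbb 1\big[|D_i|>\rho\sqrt\omega\big].$$

This metric does not use the profile.

**Theorem 7 (Sharpness).** *Assume (A.1)–(A.3) and $M\gg(d/n)^{3/4}$. For every recipe and every sequence of profiles, $\mathbb P(\hat s_i=s_i)\to1$. Hence $\mathrm{AUC}_{a,b}(\hat s)\to1$ whenever $a>b$. This remains true if each margin is altered arbitrarily by $O(\omega)$.*

*Proof.* **Cancelling the diagonal.** Put

$$r=\frac Md\sum_js_j=\hat r(1+o_P(1)),\qquad \bar u=\frac{\sum_js_ju_j}{\sum_js_j}.$$

The diagonal of $A$ cancels in $D_i=\sum_jA_{ij}(u_i-u_j)$. With $N$ as in Lemma 3,

$$D_i=s_ir(u_i-\bar u)+R_i,\qquad R_i=u_i(N\mathbf 1)_i-(Nu)_i.\tag{8}$$

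W.h.p. all $u_j\le1$, so $\|N\mathbf 1\|_2^2$ and $\|R\|_2^2$ are $O_P(n\omega^2)$. By exchangeability, $(N\mathbf 1)_i$ and $R_i$ are $O_P(\omega)$ for each fixed $i$. The hypothesis gives $\omega\ll\rho\sqrt\omega\ll\rho^2$. So a rare example has $\hat s_i=0$ w.h.p.

**Size of the signal.** Let $\varsigma$ be the standard deviation of $\nu$, and put $h=\rho+\varsigma$. We claim that for a non-rare example,

$$|u_i-\bar u|=O_P(h)\qquad\text{and}\qquad h/|u_i-\bar u|=O_P(1).\tag{9}$$

Write $\eta=c_{0,0}$, $g(\kappa)=e^{-\eta\kappa}$ and $\bar g=\mathbb E_\nu g$. For non-rare $j$ we have $\hat\kappa_j=\kappa_j+rs_j+(N\mathbf 1)_j$. Thus, w.h.p. and uniformly in such $j$,

$$u_j=g(\kappa_j)(1-\eta rs_j)+O\big(\rho^2+|(N\mathbf 1)_j|\big).$$

Also $g(\kappa_i)-\bar g=O_P(\varsigma)$ and $n^{-1}\sum_js_j(g(\kappa_j)-\bar g)=O_P(\varsigma/\sqrt n)$. Averaging therefore gives $\bar u=\bar g-\eta\hat r\bar g\gamma+o_P(h)$, where $\gamma=(\pi_++\pi_-)/(\pi_+-\pi_-)>1$. Hence

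$$u_i-\bar u=\big(g(\kappa_i)-\bar g\big)+\eta\hat r\bar g(\gamma-s_i)+o_P(h).\tag{10}$$

This proves the first half of (9). For the second half, pass to a subsequence on which one of the following holds.

- **$\varsigma/\rho\to0$.** The second term of (10) dominates. It has order $\rho\asymp h$, because $\gamma-s_i\ge\gamma-1>0$.
- **$\varsigma\ge c\rho$.** A log-concave density with standard deviation $\varsigma$ is at most $1/\varsigma$ (Lovász and Vempala, 2007, Lemma 5.5). Since $|g'|\ge c$ on $[1,2]$, the density of $g(\kappa_i)$ is at most $C/h$. So the sum of the first two terms of (10) lies in $[-xh,xh]$ with probability at most $Cx$, for every $x>0$.

This proves (9).

**Recovering the sign.** For a typical example $j$, (8) gives

$$u_j-D_j/\hat r-\bar u=(1-r/\hat r)(u_j-\bar u)-R_j/\hat r=o_P(h),$$

because $\omega/\rho\ll\rho$. By Markov's inequality, a fraction at least $\pi_+-o_P(1)>1/2$ of the values defining the median lie within $o(h)$ of $\bar u$. Thus $\hat u=\bar u+o_P(h)$.

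For a non-rare example, (9) now shows that $u_i-\hat u$ has the sign of $u_i-\bar u$ w.h.p. The main term of (8) has order $\rho h\ge\rho^2$, which dominates both $R_i$ and the cutoff. So $\hat s_i=s_i$ w.h.p.

Finally, errors of size $O(\omega)$ in the margins change $u_i$ and $D_i$ by $O(\omega)$. They change $\hat u$ by $O(\omega/\rho)=o(h)$. None of the comparisons above is affected. ∎

### A.5 Forgetting Stage

Let $\ell_i(t)$ be the margin of first-split example $i$ after $t$ epochs on $\mathcal S_B$.

**Theorem 8 (Forgetting).** *Assume (A.1)–(A.3) and $M\gg(d/n)^{1/2}$. Use plain gradient descent on both splits, with a fixed number $T\ge1$ of first-split epochs. For every sequence of profiles and $a\in\{0,1\}$, both SSFT and the score $\ell_i(1)-\ell_i(0)$ have $\mathrm{AUC}_{a,-1}\to1$. This remains true if each margin is altered by $O(\omega)$.*

*Proof.* Work on the event of Lemma 3(a) for all $2n$ examples. Let $A_B$ be the second-split block of their normalized Gram matrix, and let $G$ be the cross block. The absolute row and column sums of $G$ are $O(\bar\rho)$.

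By Lemma 4(a), $\eta/2\le\ell_i(0)\le\log(5L_T)$. The margins $m^B$ of the second-split examples start at $O(\bar\rho)$. So the same lemma gives $m^B_j(t)=\log L_t+O(1)$, uniformly in $j$ and $t$.

Let $\alpha_j(t)=\eta\sum_{k<t}e^{-m^B_j(k)}$. Then $m^B(t)=m^B(0)+A_B\alpha(t)$. Inverting $A_B$ by a Neumann series gives $\alpha_j(t)=(\kappa_j^{-1}+O(\bar\rho))\log L_t+O(1)$. Since $\ell(t)=\ell(0)+G\alpha(t)$, we have, uniformly in $t$,

$$\ell_i(t)=\ell_i(0)+\Big(\sum_j\frac{G_{ij}}{\kappa_j}+O(\bar\rho^2)\Big)\log L_t+O(\bar\rho).\tag{11}$$

The first update gives directly

$$\ell_i(1)-\ell_i(0)=\eta\sum_jG_{ij}+O(\bar\rho^2).\tag{12}$$

Here $\bar\rho^2=o(\rho)$, because $n^2/d\ll\omega\ll\rho$.

Let $\beta(\kappa)$ be $1$ or $1/\kappa$. Given all types and variances, $\sum_jG_{ij}\beta(\kappa_j)$ has mean $s_i(M/d)\sum_js_j\beta(\kappa_j)$. Its variance is $O(n/d+n^2M/d^2)=O(\omega^2)$. Therefore

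$$\sum_jG_{ij}\beta(\kappa_j)=s_ic_\beta\rho+o_P(\rho),\qquad c_\beta=(\pi_+-\pi_-)\,\mathbb E_\nu\beta\ge c .$$

With (12), this proves the one-epoch claim.

For SSFT, take $\beta=1/\kappa$. Let $t_*$ be the first epoch with $c_\beta\rho\log L_t\ge\log(5L_T)+1$, so that $\rho\log L_{t_*}=O(1)$. By (11), a mislabeled example w.h.p. has $\ell_i(t)\le-1/2$ for all $t\ge t_*$. A rare or typical example w.h.p. has $\ell_i(t_*)\ge\eta/4$. The first has SSFT at most $t_*$, and the second has SSFT greater than $t_*$. All the gaps used are much larger than $\omega$. ∎

### A.6 Concentration Inequalities and Additional Lemmas

**Lemma 2 (Jiang and Li, 2015; Bubeck et al., 2016).** *Let $W$ be the Gram matrix of $n$ independent standard Gaussian vectors in $\mathbb R^p$, and let $X$ be an $n\times n$ GOE matrix. If $p/n^3\to\infty$, then $\mathrm{TV}(W,\ pI+\sqrt p\,X)\to0$.*

**Lemma 3 (Gram Matrix).** *For a sample of $n$ or $2n$ examples:*

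*(a) W.h.p., $\|A-K\|_\infty\le C\bar\rho$.*

*(b) $A=K+\frac Md\operatorname{diag}(\mathbb 1[s_i=0])+\frac Mdss^\top+N$, where $\|N\|_{\mathrm{op}}=O_P(\omega)$.*

*Proof.* Condition on types and variances. Let $V$ and $\Xi$ have rows $v_i$ and $\xi_i$. The identity in (b) holds with

$$N=\frac{V\Xi^\top K^{1/2}+K^{1/2}\Xi V^\top}{d}+K^{1/2}\Big(\frac{\Xi\Xi^\top}d-I\Big)K^{1/2}.$$

The first term has Frobenius norm $O_P(n\sqrt M/d)=O_P(\omega\sqrt\rho)$. For the second, $\|\Xi\Xi^\top/d-I\|_{\mathrm{op}}=O_P(\sqrt{n/d})$ (Vershynin, 2018, Theorem 4.6.1).

For (a), the matrix $VV^\top/d$ contributes $O(\rho)$. W.h.p. all $|\langle v_i,\xi_j\rangle|\le C\sqrt{M\log n}\le C\bar M$, so the cross terms contribute $O(\bar\rho)$. Also w.h.p., all $\big|\|\xi_i\|^2/d-1\big|\le C\sqrt{\log n/d}$.

Given $\xi_i$, the variables $\langle\xi_i,\xi_j\rangle/\|\xi_i\|$ for $j\ne i$ are independent standard Gaussians. Their absolute sum is at most $Cn$ except with probability $e^{-cn}$. By a union bound over $i$, the remaining entries contribute $O(n/\sqrt d)$. ∎

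**Lemma 4 (Stability).** *Call $A$ nearly diagonal if $\|A-K\|_\infty\le1/20$ for some diagonal $K$ with entries $\kappa_j\in[1,2]$. Let $A$ be nearly diagonal, $0<\eta\le1/5$ and $L_t=1+\eta t$. Suppose $m(t+1)=m(t)+\eta Au(t)$ with $\|m(0)\|_\infty\le\log2$.*

*(a) For all $j,t$, we have $L_t/2\le e^{m_j(t)}\le5L_t$. Moreover $(Au(t))_j=\theta_j(t)u_j(t)$, where $|\theta_j(t)-\kappa_j|\le10\|A-K\|_\infty$.*

*(b) If $m'$ is generated from the same starting point by another nearly diagonal matrix $A'$, then*

$$\sup_t\|m(t)-m'(t)\|_\infty\le10\sup_tL_t\|(A-A')u(t)\|_\infty .$$

*Proof.* (a) The bounds on $e^{m_j}$ hold at $t=0$. If they hold at time $t$, any two weights have ratio at most $10$. This gives the bound on $\theta_j$, and so $\theta_j\in[1/2,5/2]$. Then $x=\eta\theta_ju_j$ lies in $[0,1]$, where $x\le e^x-1\le2x$. Hence $e^{m_j(t+1)}-e^{m_j(t)}\in[\eta/2,5\eta]$, which continues the induction.

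(b) By the mean value theorem, $u-u'=-\Lambda(m-m')$, where $\Lambda$ is diagonal with entries in $[1/(5L_t),2/L_t]$. So $x=m-m'$ satisfies

$$x(t+1)=(I-\eta A'\Lambda)x(t)+\eta(A-A')u(t).$$

Splitting $A'$ into its nearby diagonal matrix and the remainder gives

$$\|I-\eta A'\Lambda\|_\infty\le1-\frac{\eta}{5L_t}+\frac{\eta}{20}\cdot\frac2{L_t}=1-\frac\eta{10L_t}.$$

The claim follows by induction from $x(0)=0$. ∎

The last lemma uses the conditioning and truncation method of Simchowitz et al. (2018).

**Lemma 5 (Adaptive Queries).** *Let $X$ be a GOE matrix, and let $S,S'$ be deterministic symmetric matrices. A deterministic algorithm makes finitely many adaptive queries $q\mapsto Yq$. Let $P,P'$ be the laws of its transcript for $Y=S+X$ and $Y=S'+X$. Let $\Pi$ be the orthogonal projection onto the span of its queries. For every $\lambda>0$,*

$$\mathrm{TV}(P,P')\le P\big(\|(S-S')\Pi\|_F>\lambda\big)+\lambda/2 .$$

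*Proof.* By Gram–Schmidt, we may assume the queries $q_1,q_2,\dots$ are orthonormal, dropping any that lie in the span of earlier ones. Then $\|(S-S')\Pi\|_F^2=\sum_t\|(S-S')q_t\|^2$. Stop the algorithm before any query that would make this sum exceed $\lambda^2$.

Let $Q_t$ project onto the orthogonal complement of $q_1,\dots,q_{t-1}$. Given the past, $Q_tXQ_t$ is a GOE matrix on that subspace. This follows by induction from rotation invariance and the independence of a GOE matrix's first row from its remaining block.

Since $Y$ is symmetric, $(I-Q_t)Yq_t$ is a function of earlier answers, and it is the same function under both laws. The new part $Q_tYq_t$ is conditionally Gaussian with covariance $Q_t+q_tq_t^\top$. Its mean is $Q_tSq_t$ or $Q_tS'q_t$. The conditional KL divergence is therefore at most $\frac12\|(S-S')q_t\|^2$.

By the chain rule, the stopped transcripts have KL divergence at most $\lambda^2/2$. By Pinsker's inequality, their total variation is at most $\lambda/2$. For any event $\mathcal E$ of full transcripts, the event "$\mathcal E$ and no stop" is determined by the stopped transcript. Hence $P(\mathcal E)\le P'(\mathcal E)+\lambda/2+P(\text{stop})$. ∎
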